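# The Exact Tradeoff Between Regret and Convergence Speed in Fair Combinatorial Sleeping Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial sleeping bandit with fairness constraints (CSMAB-F) of Li, Liu and Ji, a player maximizes an unknown reward while giving every arm a minimum share of the rounds. Their simulations revealed a tradeoff between the regret and the speed at which these shares are met. We determine this tradeoff, including its leading constant. Suppose that the expected debt to the arms in round $t$, counted on the realized sample path, must be at most $e^{-b(t)}$, where $b(t)=\alpha\log t$ or $b(t)=\alpha t^\beta$ with $0<\beta<1$. For all strictly feasible quota vectors outside finitely many hyperplanes, we prove that the optimal regret of a horizon-free policy is $K\,b(T)$ to first order. The constant $K$ is a nested concave envelope of two ruin indices, evaluated at the Lagrange multiplier of the quotas. The lower bound holds even for a player who knows the instance. A new algorithm, *Learning with Fairness Reserves (LFR)*, attains it without this knowledge. The tradeoff changes regime at the rate $1/t$, beyond which it becomes affordable to protect the quotas with suboptimal actions. The results hold for arbitrary combinatorial structures, for nonlinear rewards, and for quotas on either plays or rewards.

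## I. Introduction

The multi-armed bandit (MAB) is the standard model of repeated decisions with unknown payoffs. In many networked systems, several arms are played together, some arms are temporarily unavailable, and each arm has been promised a share of the service. Li, Liu and Ji [1] combined these features in the CSMAB-F model. Their LFG algorithm meets every strictly feasible quota in the long run. Its time-average regret is $O(1/\eta+\sqrt{\log T/T})$, where $\eta$ is a tuning parameter.

However, a long-run guarantee says nothing about any given round. Consider a wireless client that has been promised half of the frames. Its channel may fade for a while, and no scheduler can serve it during the fade. To keep the promise, the scheduler must serve the client in advance, at the expense of more valuable clients. The simulations in [1] accordingly show a conflict between low regret and fast convergence to fairness. That paper also asks about logarithmic regret, nonlinear rewards, richer combinatorial structures and other fairness criteria. We address the question behind these: *what is the least regret of any policy that becomes fair at a prescribed speed?* Our contributions are as follows.

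First, we find the answer to first order. Suppose that the expected debt in round $t$ must be at most $t^{-\alpha}$ and that the Lagrange multiplier $\lambda$ of the quotas is unique. Then the optimal coefficient of $\log T$ in the cumulative regret is

$$
\Pi(\alpha)=\Big(\min\{\alpha,1\}\,\rho_0+(\alpha-1)^+\rho_1^\sharp\Big)^\sharp(\lambda). \tag{1}
$$

Here $\sharp$ denotes the concave envelope. The function $\rho_1$ measures the risk of falling behind when every super arm may be used. The function $\rho_0$ measures it when only super arms of zero reduced cost may be used. We also find the exact constant for stretched-exponential speeds.

Second, we design an algorithm that attains these constants without knowing the rewards, the availability distribution or the horizon. It holds a reserve of advance service and defends it in two layers. A suboptimal super arm costs a constant amount of regret, so it can be used only in emergencies of probability about $1/t$ or less. All likelier shortages must be absorbed by super arms of zero reduced cost. This is why (1) changes form at $\alpha=1$. The two layers interact, and $\Pi$ can be neither convex nor concave.

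Finally, we treat instances with several multipliers. The same algorithm then has regret $O(\sqrt T)$ for every $\alpha$, and this order is optimal under a mild variance condition.

Section II reviews earlier work and Section III sets up the problem. Section IV presents the algorithm and Section V the theorems. Section VI evaluates the constant in examples, and Section VII concludes. The theorems are proved in the Appendix.

## II. Related Work

Exact logarithmic regret constants go back to Lai and Robbins [2]. Burnetas, Kanavetas and Katehakis [3] obtain such a constant under sample-path constraints with deterministic costs. Their constant measures the cost of exploration. Ours is present even when there is nothing to learn.

Patil et al. [4] give fairness in every round with logarithmic regret when arms never sleep. For general cumulative constraints, Liu et al. [5] obtain $\tilde O(\sqrt T)$ regret and a sample-path violation probability of $e^{-\Omega(\sqrt t)}$. Quotas on rewards are studied in [6], [7], where violation is measured through expected rewards. For contextual bandits with general constraints, Ben Yahmed [8] obtains logarithmic regret with $\tilde O(\sqrt T)$ violation. These results give particular pairs of regret and violation bounds. They do not identify the optimal regret at a given convergence speed.

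Bandits with replenished resources [9] are related, but there a null action keeps the constraints satisfied. No action can serve a sleeping arm. The $\sqrt T$ loss caused by degenerate linear programs is known in revenue management [10] and in allocation with replenishment [11]. Theorem 3(ii) below is a version of that phenomenon.

At a technical level, we borrow several ideas. Virtual queues and drift-plus-penalty analysis are from [12]. Logarithmic backlogs and the use of estimated multipliers appear in [13], [14]. Sizing a safety stock by the Cramér–Lundberg exponent is classical [15], and the reciprocal of that exponent is the riskiness index of [16]. Exponential drift bounds go back to [17]. The closest work is that of Venkataramanan and Lin [18] and of Banerjee, Kanoria and Qian [19], who obtain optimal overflow or underflow exponents from Lyapunov functions and scaled MaxWeight rules. In those problems actions carry no cost. To our knowledge, the two-layer formula (1) and the potential that attains it are new.

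## III. System Model and Problem Formulation

There are $N$ arms. In round $t=0,1,\dots$, the player observes a set $A(t)$ of available arms, drawn i.i.d. from an unknown distribution. She plays a super arm $S(t)\in\mathcal S(A(t))$, where $\mathcal S(A)$ is a known nonempty family of subsets of $A$. She then observes $X_i(t)\in[0,1]$ for each $i\in S(t)$. The vectors $X(t)$ are i.i.d., independent of availability, and have unknown mean $\mu$.

The mean reward of $S$ is $R(S)\in[0,R_{\max}]$, a known Lipschitz function of $\mu$. The model of [1] has $\mathcal S(A)=\{S\subseteq A:|S|\le m\}$ and $R(S)=\sum_{i\in S}w_i\mu_i$.

Arm $i$ has a quota $r_i\in(0,1)$, and playing it earns a credit $Y_i(t)$. We allow either of two criteria:

- *Selection fairness*, as in [1]: $Y_i(t)=1$.
- *Reward fairness*: $Y_i(t)=X_i(t)$. Here we assume that the $X_i(t)$ are independent across arms and have positive variances.

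Let $x(S)$ be the random vector with entries $\mathbb 1\{i\in S\}Y_i-r_i$. Let $\bar x(S)$ be its mean and $x(t)$ its value for the super arm played in round $t$. The *surplus* and the *expected debt* are

$$
Z(t)=\sum_{s<t}x(s),\qquad V(t)=\mathbb E\sum_{i=1}^N\lceil Z_i(t)^-\rceil ,
$$

where $s^-=\max\{-s,0\}$. Under selection fairness, $V(t)$ is the expected number of overdue plays. It bounds the probability that some quota is unmet in round $t$. A surplus on one sample path cannot offset a debt on another.

For vectors, $|\cdot|$ is the $\ell_1$ norm and $\|\cdot\|$ is the Euclidean norm. An *$A$-only policy* chooses $S(t)$ as a randomized function of $A(t)$. As in [1], we assume strict feasibility: some $A$-only policy has $\mathbb E\,\bar x_i(S(t))>0$ for every $i$. Let $R^*$ be the largest mean reward of an $A$-only policy with $\mathbb E\,\bar x(S(t))\ge0$. The cumulative regret is

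$$
\mathrm{Reg}(T)=TR^*-\mathbb E\sum_{t<T}R(S(t)).
$$

Policies do not depend on $T$.

**Prices.** Linear programming duality gives $R^*=\min_{\lambda\ge0}D(\lambda)$, where

$$
D(\lambda)=\mathbb E\,\xi_\lambda(A),\qquad \xi_\lambda(A)=\max_{S\in\mathcal S(A)}\{R(S)+\lambda\cdot\bar x(S)\}.
$$

We call a minimizer a *price*. The prices are the negatives of the supergradients of the piecewise linear concave function $r\mapsto R^*$. Hence the price is unique for all strictly feasible $r$ outside finitely many hyperplanes.

Fix a price $\lambda$. The *reduced cost* of $S$ is $\Delta_\lambda(A,S)=\xi_\lambda(A)-R(S)-\lambda\cdot\bar x(S)\ge0$. We call $S$ *free* if its reduced cost is zero.

**Lemma 1.** *Every policy satisfies*

$$
\mathrm{Reg}(T)=\lambda\cdot\mathbb EZ(T)+\mathbb E\sum_{t<T}\Delta_\lambda(A(t),S(t)).
$$

*Proof.* Sum the definition of $\Delta_\lambda$ over $t$, and use $\mathbb E\,\xi_\lambda(A)=R^*$ and $\mathbb E\,x(t)=\mathbb E\,\bar x(S(t))$. ∎

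**Ruin indices.** Let $\mathcal S_0(A)$ be the family of free super arms and let $\mathcal S_1(A)=\mathcal S(A)$. For $j\in\{0,1\}$, $q\in\mathbb R^N$ and $v\ge0$, define

$$
G_j(q)=\mathbb E_A\max_{S\in\mathcal S_j(A)}q\cdot\bar x(S),\qquad
M_j(q)=\mathbb E_A\min_{S\in\mathcal S_j(A)}\mathbb E\,e^{-q\cdot x(S)},
$$

$$
\rho_j(v)=\inf\{c>0:M_j(v/c)\le1\}.
$$

Roughly, under the best defense from $\mathcal S_j$, the weighted surplus $v\cdot Z$ falls by $s\rho_j(v)$ with probability $e^{-s}$. Both indices are positively homogeneous, and $\rho_1\le\rho_0$. Strict feasibility gives

$$
\sigma_1\triangleq\min\{G_1(v):v\ge0,\ |v|=1\}>0.
$$

The concave envelope of a positively homogeneous function $f\ge0$ is

$$
f^\sharp(v)=\sup\Big\{\sum_kf(v^k):\ v^k\ge0,\ \sum_kv^k=v\Big\},
$$

where the sums are finite.

**Convergence targets.** A policy *meets the target $b$* if $V(t)\le e^{-b(t)}$ for all large $t$. For $\alpha>0$ we consider two kinds of target:

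- $b(t)=\alpha\log t$. Here we set $a=\min\{1,1/\alpha\}$ and $\beta=0$.
- $b(t)=\alpha t^\beta$ with $0<\beta<1$. Here we set $a=0$.

With the convention $0\cdot\infty=0$, the constant of this paper is

$$
K=f^\sharp(\lambda),\qquad f=a\rho_0+(1-a)\rho_1^\sharp. \tag{2}
$$

For $b(t)=\alpha\log t$, the number $\alpha K$ is $\Pi(\alpha)$ in (1).

## IV. The LFR Algorithm

By Lemma 1, a policy pays for the surplus it holds and for the non-free super arms it plays. The design must therefore decide how much surplus to hold for each arm, and when a shortage justifies a non-free play. We first make these decisions for a known instance with a unique price, and then substitute estimates.

Fix a small $\varepsilon>0$ and let $I=\{i:\lambda_i>0\}$. Surplus is measured in units of about $b(t)$. The *reserve* $y$ is a regularized cheapest vector that covers the risk $f$ in every direction:

$$
\mathcal Y=\{y':v\cdot y'\ge f(v)\ \ \forall v\ge0\},\qquad
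y=2\varepsilon\mathbf 1+\arg\min_{y'\in\mathcal Y}\{\lambda\cdot y'+\varepsilon\|y'\|^2\}. \tag{3}
$$

The *potential* at a scaled surplus $z$ is $F(z)=W(z)+U(z)$, where

$$
\begin{aligned}
\Gamma(v)&=\min\big\{v\cdot y,\ \ a+\varepsilon^2+(1-a)(\rho_1^\sharp(v)+\varepsilon|v|),\ \ 1\big\},\\
W(z)&=\max_{v\in[0,1/\varepsilon]^N}\big\{\Gamma(v)-v\cdot z-\tfrac12\varepsilon^3\|v\|^2\big\},\\
U(z)&=\max_{u\in[0,\varepsilon^3]^I}\big\{u\cdot(z-y)-\tfrac12\varepsilon^3\|u\|^2\big\}.
\end{aligned} \tag{4}
$$

Coordinates of $u$ outside $I$ are zero. The term $W$ measures danger. It is $0$ at the reserve, about $a$ when only the emergency part of the reserve remains, and about $1$ when a quota is about to be missed. The three terms of $\Gamma$ correspond to these three levels. The term $U$ discourages excess surplus on arms with a positive price.

Both objectives in (4) are strongly concave, so they have unique maximizers $v(z)$ and $u(z)$. The functions $W$ and $U$ are nonnegative and convex, and $\nabla F=u-v$ is $2\varepsilon^{-3}$-Lipschitz. Let $\phi$ be the concave function with $\phi(0)=0$ and the derivative below, and define the weight vector $q$:

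$$
\phi'(s)=\max\{\varepsilon^2,\min\{1,(1-s)/\varepsilon\}\},\qquad
q(z)=\phi'(F(z))\,(v(z)-u(z)). \tag{5}
$$

The vector $q$ takes the place of the virtual queue lengths of [1].

Let $h_i(t)$ be the number of plays of arm $i$ before round $t$. The *empirical instance* consists of the empirical distribution of availability and the product of the arms' empirical reward distributions. Hats denote quantities computed from it. Set

$$
\varepsilon_t=\frac1{\log\log(t+100)},\qquad \bar b_t=(1+4\varepsilon_t)b(t),\qquad \omega=\frac{1-\beta}8,\qquad n_t=\sqrt t+b(t).
$$

**Algorithm 1: Learning with Fairness Reserves (LFR).** In each round $t$:

1. If an arm with $h_i(t)<t^{1-\omega}$ belongs to a super arm in $\mathcal S(A(t))$, play such a super arm and end the round. Such a round is *forced*.
2. Compute a minimizer $\hat\lambda\ge0$ of $\hat D$. Set $\hat I=\{i:\hat\lambda_i>t^{-\omega}\}$ and $\hat{\mathcal S}_0(A)=\{S\in\mathcal S(A):\hat\Delta_{\hat\lambda}(A,S)\le t^{-\omega}\}$. Set $\hat{\mathcal S}_1=\mathcal S$.
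3. Compute $\hat\sigma=\min\{\hat G_0(q):|q|=1,\ q_i\ge0\text{ for }i\notin\hat I\}$.
4. If $\hat\sigma\ge\varepsilon_t$, compute $\hat F$ and $\hat q$ from (3)–(5), with $\varepsilon=\varepsilon_t$, at $z=Z(t)/\bar b_t$. Set $j=1$ (an *alarm*) if $a<1$ and $\hat F\ge a+\varepsilon_t^2/2$. Otherwise set $j=0$. Play a minimizer of $\hat{\mathbb E}\,e^{-\hat q\cdot x(S)}$ over $\hat{\mathcal S}_j(A(t))$.
5. If $\hat\sigma<\varepsilon_t$, set $\hat k=\lceil1/(\hat\sigma_1+t^{-\omega})\rceil$ and $Q=(18N\hat kn_t\mathbf 1-Z(t))^+$. Play a maximizer of $Q\cdot\hat{\mathbb E}\,x(S)+n_t\hat R(S)/R_{\max}$ over $\mathcal S(A(t))$.

If a required quantity is undefined, play any feasible super arm.

*Remark:* Under selection fairness, Step 4 maximizes $\sum_{i\in S}\hat q_i$, so it is a MaxWeight rule. Step 3 tests whether the price is unique. Step 5 is a drift-plus-penalty rule in the spirit of [1], [5]. We make no claim of polynomial running time in $N$.

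## V. Main Results

We fix a strictly feasible instance and a target $b$. All asymptotic statements are for this fixed pair.

### A. Speed of Convergence to Fairness

**Theorem 1.** *Under LFR, $V(T)\le e^{-(1+\varepsilon_T)b(T)}$ for all large $T$. In particular, LFR meets the target $b$.*

The proof is in Appendix A.

*Remark:* Already for $b(t)=\log t$, the bound is summable. Almost surely there is then a round after which every quota is met forever.

### B. Upper Bound on Regret

**Theorem 2.** *If the price is unique, LFR satisfies*

$$
\mathrm{Reg}(T)\le(K+o(1))\,b(T),
$$

*and its expected total number of non-free plays is finite. If the price is not unique, LFR satisfies $\mathrm{Reg}(T)=O(\sqrt T+b(T))$.*

The proof is in Appendix B.

### C. Lower Bound on Regret

**Theorem 3.** *Consider any policy, possibly one that knows the instance.*

*(i) Suppose that $\sum_{t=T}^{2T}V(t)\le Te^{-(1-o(1))b(T)}$. Then, for every price $\lambda$ and the corresponding constant (2),*

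$$
\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{b(T)}\ge K.
$$

*(ii) Suppose that there are two prices $\lambda\ne\lambda'$. Under selection fairness, suppose also that $\xi_\lambda(A)\ne\xi_{\lambda'}(A)$ with positive probability. If $V(T)=o(\sqrt T)$, then $\mathrm{Reg}(T)=\Omega(\sqrt T)$.*

The proof is in Appendix C. The hypothesis of (i) holds for every policy that meets $b$. With $b(t)=\log t$, it also holds whenever $\sum_tV(t)<\infty$. The three theorems therefore give the following.

**Corollary 1.** *Suppose that the price is unique. Among policies that meet $b$, the minimum of $\limsup_T\mathrm{Reg}(T)/b(T)$ is $K$. Among policies with $\sum_tV(t)<\infty$, the minimum of $\limsup_T\mathrm{Reg}(T)/\log T$ is $\rho_0^\sharp(\lambda)$. LFR attains both minima.*

*Remark:* We have $K\ge\sum_i\lambda_i\rho_1(e_i)$, where $e_i$ is a unit vector. Thus $K>0$ whenever an arm with a positive price sometimes sleeps. For such instances, the time-average order $\log T/T$ raised in [1] is optimal at every polynomial convergence speed, and learning does not contribute to its constant. At speed $e^{-c\sqrt t}$, the speed in [5], regret of order $\sqrt T$ is unavoidable on every such instance.

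*Remark:* On $(0,1]$, the function $\Pi$ is linear with slope $\rho_0^\sharp(\lambda)$. On $[1,\infty)$, it is a supremum of affine functions with slopes at most $\rho_1^\sharp(\lambda)$. It therefore has a corner at $\alpha=1$ whenever these two numbers differ.

*Remark:* In the model of [1], $\xi_\lambda(\{i\})-\xi_\lambda(\emptyset)=w_i\mu_i+\lambda_i$. The extra condition in Theorem 3(ii) is thus automatic when the empty set and all singletons have positive probability. This covers independent availabilities with probabilities in $(0,1)$.

## VI. Applications and Numerical Examples

### A. Scheduling Under Matroid Constraints

Consider selection fairness with a unique price and linear rewards with positive weights. Let $\mathcal S(A)$ be the independent sets of a matroid. This includes the scheduling, advertising and crowdsourcing applications of [1]. The envelopes are then finite linear programs over groups $B$ of arms:

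$$
\rho_j^\sharp(v)=\max\Big\{\sum_B\pi_B\,\rho_j(\mathbf 1_B):\ \pi\ge0,\ \sum_B\pi_B\mathbf 1_B=v\Big\}. \tag{6}
$$

To see this, write $v=\sum_k\pi_k\mathbf 1_{B_k}$ over its nested level sets. The greedy algorithm gives one $S(A)\in\mathcal S_j(A)$ that maximizes every $|S\cap B_k|$. For $j=0$, this uses the fact that the maximum-weight bases are the bases of a matroid. Take $c_k>\rho_j(\mathbf 1_{B_k})$ and $c=\sum_k\pi_kc_k$. Convexity of the exponential gives

$$
M_j(v/c)\le\sum_k\frac{\pi_kc_k}{c}M_j(\mathbf 1_{B_k}/c_k)\le1.
$$

Hence $\rho_j(v)\le\sum_k\pi_k\rho_j(\mathbf 1_{B_k})$. Applying this to each term of a decomposition proves (6).

### B. Three Examples

The examples use the model of [1] with unit weights. For $0<r<p<1$, let $L(p,r)=1/\gamma$, where $\gamma>0$ solves $e^{\gamma r}(1-p+pe^{-\gamma})=1$. In particular, $L(p,\frac12)=1/(2\log\frac p{1-p})$.

*The instance simulated in [1].* Here $m=2$, $\mu=(0.4,0.5,0.7)$ and $r=(0.5,0.6,0.4)$. The arms are awake independently with probabilities $(0.9,0.8,0.7)$. The price is $(0.1,0,0)$, and arm 1 lies in a free super arm whenever it is awake. Hence

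$$
\Pi(\alpha)=0.1\,\alpha L(0.9,\tfrac12)=\frac{\alpha}{20\log9}\approx0.0228\,\alpha.
$$

*A corner at $\alpha=1$.* Let $m=1$, $\mu=(0.2,0.5,0.8)$ and $r=(0.5,0.1,0.1)$, with independent availabilities $(0.9,1,\frac16)$. The price is $(0.3,0,0)$. Arm 1 is free only when arm 3 sleeps, so $\rho_0(e_1)=L(0.75,\frac12)$ and $\rho_1(e_1)=L(0.9,\frac12)$. Hence

$$
\Pi(\alpha)=\frac{0.3}{2\log3}\Big(\min\{\alpha,1\}+\tfrac12(\alpha-1)^+\Big).
$$

*Interaction between the layers.* Let $m=1$, $\mu=(0.6,0.1,0.9,0.4)$ and $r=(0.09,0.39,0.005,0.005)$. Let $A$ be $\{1,2,3\}$, $\{2,4\}$ or $\emptyset$, with probabilities $0.1$, $0.4$ and $0.5$. The price is $(0.3,0.3,0,0)$, and the indices are as follows.

| $B$ | $\rho_0(\mathbf 1_B)$ | $\rho_1(\mathbf 1_B)$ |
|---|---|---|
| $\{1\}$ | $L(0.1,0.09)\approx4.23$ | $\approx4.23$ |
| $\{2\}$ | $L(0.4,0.39)\approx11.93$ | $L(0.5,0.39)\approx1.10$ |
| $\{1,2\}$ | $L(0.5,0.48)\approx6.24$ | $\approx6.24$ |

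The level-set argument gives $K=0.3\max\{f(e_1)+f(e_2),f(e_1+e_2)\}$. Thus $\Pi(\alpha)/0.3$ is about $16.2\alpha$ for $\alpha\le1$, and about $\max\{16.2+5.3(\alpha-1),\,6.2\alpha\}$ afterwards. The slope falls and then rises, so the two layers cannot be priced separately.

## VII. Conclusion

For instances with a unique price, we determined the least regret compatible with any polynomial or stretched-exponential speed of convergence to fairness. LFR attains it while learning the instance.

Several questions remain. Our bounds are asymptotic, and their lower-order terms decay slowly. With several prices we have not found the leading constant, and the upper bound need not be tight when the condition of Theorem 3(ii) fails. It would also be useful to treat arms without quotas and to find efficient implementations for large $N$.

## Appendix

Unless specified otherwise, $c$ and $C$ are positive constants that may depend on the instance and the target, and may change from line to line. We take $T$ large and set $t_0=\lceil T/\log T\rceil$ and $\varepsilon=\varepsilon_T$. We use two scales of error:

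- A quantity is *tiny* if it is $O(\exp(-T^{\beta'}))$ for some $\beta'>\beta$. Tiny bounds survive multiplication by polynomials in $T$ and summation over the rounds in $[t_0,T]$.
- A quantity is *negligible* if it is $O((\log T)^{-c})$. Negligible bounds survive square roots and multiplication by powers of $1/\varepsilon$. For $t\in[t_0,T]$, the difference $\varepsilon_t-\varepsilon$ is negligible.

Let $\mathcal F_t$ be the history before $A(t)$ is drawn. Let $\delta(t)$ be the largest error at that time in an availability probability or in an arm's distribution function. Set $\delta(t)=1$ if some arm is unsampled.

Round $t$ is *accurate* if $\delta(t)\le t^{-2\omega}$. It is *exceptional* if it is forced or inaccurate, and $J_t$ is the indicator of this event. Let $\mathcal E_T$ be the event that no round in $[t_0,T]$ is exceptional. Let $S^\circ(t)$ be the super arm that Steps 2–5 would choose, and $x^\circ(t)$ the increment it would produce.

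Appendices A, B, D and E concern a unique price, except for the general Lemma 3. Appendix G proves Theorems 1 and 2 for several prices.

### A. Proof of Theorem 1

Let $y,F,\phi,q$ be given by (3)–(5) for the *true* instance and the fixed value $\varepsilon=\varepsilon_T$. For $t\in[t_0,T]$, define

$$
\Psi_t=\bar b_t\,\phi\big(F(Z(t)/\bar b_t)\big).
$$

In Appendix D we show that

$$
\mathbb P(\mathcal E_T^c)\text{ is tiny},\qquad \mathbb E\big[e^{\Psi_T}\mathbb 1_{\mathcal E_T}\big]\le e^{\varepsilon^8b(T)}. \tag{7}
$$

Suppose that $z_i<0$, and take $v=e_i/\varepsilon$ in (4). Since $y_i\ge2\varepsilon$, we have $\Gamma(v)=1$. Hence $F(z)\ge1-\varepsilon+z_i^-/\varepsilon$. The function $\phi$ is the identity on $[0,1-\varepsilon]$, and $\phi'\ge\varepsilon^2$ everywhere. Therefore

$$
Z_i(T)<0\quad\Longrightarrow\quad\Psi_T\ge(1-\varepsilon)\bar b_T+\varepsilon Z_i(T)^-. \tag{8}
$$

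Also $\lceil s\rceil\le e^{\varepsilon s}/\varepsilon$ for $s\ge0$, and $(1-\varepsilon)\bar b_T\ge(1+2\varepsilon)b(T)$. Combining (7) and (8) gives

$$
V(T)\le\frac N\varepsilon e^{-(1+2\varepsilon-\varepsilon^8)b(T)}+NT\,\mathbb P(\mathcal E_T^c)\le e^{-(1+\varepsilon)b(T)}.\qquad∎
$$

### B. Proof of Theorem 2

We bound the two terms in Lemma 1.

*Surplus.* For $i\in I$, take $u=\varepsilon^3e_i$ in (4). This gives $z_i\le y_i+\varepsilon^6+F(z)/\varepsilon^3$. Since $\phi(s)\ge\varepsilon^2s$,

$$
Z_i(T)\le\bar b_T(y_i+\varepsilon^6)+\Psi_T/\varepsilon^5.
$$

By (7) and Jensen's inequality, $\mathbb E[\Psi_T\mathbb 1_{\mathcal E_T}]\le\varepsilon^8b(T)+1$. Outside $\mathcal E_T$ we use $Z_i(T)\le T$. Hence

$$
\lambda\cdot\mathbb EZ(T)\le\bar b_T\,\lambda\cdot y+o(b(T)).
$$

For each fixed $y'\in\mathcal Y$, (3) gives $\lambda\cdot y\le\lambda\cdot y'+\varepsilon\|y'\|^2+2\varepsilon|\lambda|$. Lemma 4(iv) below then gives $\lambda\cdot y\le K+o(1)$.

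*Non-free plays.* By Lemma 6(iii) below, a non-free play in round $T$ on $\mathcal E_T$ requires an alarm. By the same lemma, an alarm implies $a<1$ and $F(Z(T)/\bar b_T)\ge a+\varepsilon^2/3$. It therefore implies $\Psi_T\ge(a+\varepsilon^2/3)b(T)$. By (7), this event has probability at most

$$
e^{-(a+\varepsilon_T^2/4)b(T)}.
$$

This bound is summable in $T$ for $b(T)=\alpha T^\beta$. For $b(T)=\alpha\log T$ with $a<1$, it equals $T^{-1-\alpha\varepsilon_T^2/4}$, which is also summable. The probabilities $\mathbb P(\mathcal E_T^c)$ are summable too. The second term of Lemma 1 is thus $O(1)$. ∎

### C. Proof of Theorem 3

We first show that no policy can prevent a shortage more reliably than the ruin index allows.

**Lemma 2.** *Fix $j$, $v\ge0$ and $0<c<\rho_j(v)$. There is a constant $C$ such that the following holds for every policy, round $t$ and $s\ge0$. Given $\mathcal F_t$, with probability at least $e^{-s}/C$, within $C(s+1)$ rounds either $v\cdot Z$ falls by at least $cs$ or a super arm outside $\mathcal S_j$ is played.*

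*Proof.* Modify the policy so that, from the first time it would leave $\mathcal S_j$, it plays inside $\mathcal S_j$ instead. It suffices to bound the probability of the fall under the modified policy.

Put $M=M_j(v/c)>1$ and $H_l=v\cdot(Z(t)-Z(t+l))/c$. Then $M^{-l}e^{H_l}$ is a submartingale. Stop it at the first time $\tau$ with $H_\tau\ge s$, or at time $n$. This gives

$$
1\le e^{s+|v|/c}\,\mathbb P(\tau\le n\mid\mathcal F_t)+e^sM^{-n}.
$$

Choose $n=\lceil(s+\log2)/\log M\rceil$. ∎

*Proof of (i).* Let $p(t)$ be the probability of a non-free play in round $t$. We may assume $\mathrm{Reg}(T)\le Cb(T)$ for large $T$, since otherwise there is nothing to prove. By hypothesis, some $T'\in[3T/2,2T]$ has $V(T')\le1$. There are finitely many positive reduced costs, so Lemma 1 at $T'$ gives

$$
\sum_{t<3T/2}p(t)\le Cb(T). \tag{9}
$$

Fix $v\ge0$ and $\zeta\in(0,1)$. Call $c$ *admissible for* $\rho$ if $c=0$ or $0<c<\rho$. Take $c_0$ admissible for $\rho_0(v)$, with $c_0=0$ if $a=0$. Take $c_1$ admissible for $\rho_1^\sharp(v)$. Put

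$$
s_0=(1-\zeta)\,a\,b(T),\qquad s_1=(1-\zeta)(1-a)\,b(T),\qquad \ell=\lceil Cb(T)\rceil,
$$

with $C$ large enough for the applications of Lemma 2 below.

*The outer layer.* Write $v=\sum_kv^k$ and $c_1=\sum_kc^k$, where $c^k$ is admissible for $\rho_1(v^k)$. If $v^k\cdot Z(t)<c^ks_1$, a further fall of $c^ks_1$ creates a debt. Lemma 2 with $j=1$ and a union bound over $k$ give, for every $t$,

$$
\mathbb P\big(v\cdot Z(t)<c_1s_1\big)\le Ce^{s_1}\sum_{l=0}^\ell V(t+l). \tag{10}
$$

Terms with $c^k=0$ need only the bound $\mathbb P(v^k\cdot Z(t)<0)\le V(t)$.

*The inner layer.* If $c_0>0$, Lemma 2 with $j=0$ gives

$$
\mathbb P\big(v\cdot Z(t)<c_0s_0+c_1s_1\big)\le Ce^{s_0}\sum_{l=0}^\ell\Big[\mathbb P\big(v\cdot Z(t+l)<c_1s_1\big)+p(t+l)\Big]. \tag{11}
$$

Insert (10) into (11), and average over the rounds $t\in[T,T+T/\log T]$. By the hypothesis and (9), the average of the left side of (11) is at most

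$$
C\ell^2(\log T)\,e^{-(\zeta-o(1))b(T)}+C\ell\,\frac{\log T}T\,e^{s_0}\,b(T).
$$

The first term tends to zero. Since $c_0>0$, the target is logarithmic and $e^{s_0}\le T^{1-\zeta}$, so the second term also tends to zero. If $c_0=0$, the same conclusion follows from (10) alone.

Since $\mathbb E(v\cdot Z(t))^-\le|v|V(t)$, the average of $v\cdot\mathbb EZ(t)$ over this window is at least $(1-o(1))(c_0s_0+c_1s_1)-o(1)$. Let $\zeta$ tend to zero, and let $c_0,c_1$ increase to their suprema. The lower limit of this average, divided by $b(T)$, is then at least $f(v)$.

The window does not depend on $v$, so we may add these bounds over any finite decomposition of $\lambda$. Finally, $\mathrm{Reg}(t)\ge\lambda\cdot\mathbb EZ(t)$, and $b(t)/b(T)\to1$ uniformly on the window. This proves (i).

*Proof of (ii).* Let $L_\lambda=\lambda\cdot Z(T)+\sum_{t<T}\Delta_\lambda(A(t),S(t))$. Its mean is $\mathrm{Reg}(T)$, and its negative part has mean at most $|\lambda|V(T)$. Thus $\mathbb E|L_\lambda|\le\mathrm{Reg}(T)+CV(T)$, and likewise for $\lambda'$. The difference

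$$
\mathcal M=L_\lambda-L_{\lambda'}=\sum_{t<T}\Big[(\xi_\lambda-\xi_{\lambda'})(A(t))+(\lambda-\lambda')\cdot\big(x(t)-\bar x(S(t))\big)\Big]
$$

is a martingale with bounded increments. Its variance is

$$
\mathbb E\mathcal M^2=T\,\mathbb E(\xi_\lambda-\xi_{\lambda'})^2+\sum_i(\lambda_i-\lambda_i')^2\,\mathrm{Var}(Y_i)\,\mathbb Eh_i(T).
$$

Since $\mathbb Eh_i(T)\ge r_iT-V(T)$, this is at least $cT$ under either criterion. Azuma's inequality gives $\mathbb E\mathcal M^4\le CT^2$. By Hölder's inequality,

$$
2\,\mathrm{Reg}(T)+CV(T)\ge\mathbb E|\mathcal M|\ge\frac{(\mathbb E\mathcal M^2)^{3/2}}{(\mathbb E\mathcal M^4)^{1/2}}\ge c\sqrt T.\qquad∎
$$

### D. Bounding $\Psi_T$

We prove (7) using the following lemma, which also serves in Appendix G.

**Lemma 3.** *Under LFR, suppose that for every large $T$ there is an adapted process $(\Psi_t)_{t_0\le t\le T}$ with*

$$
\Psi_{t_0}\le Ht_0,\qquad \Psi_T\ge\theta\max_iZ_i(T)^-,\qquad
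\mathbb E\big[e^{\Psi_{t+1}-HJ_t}\mid\mathcal F_t\big]\le(1-\theta)e^{\Psi_t}+e^B.
$$

*Here $H$, $\theta$ and $B$ are deterministic, $1\le H,1/\theta\le(\log\log T)^C$, and $0\le B\le T^{1-\omega}$. Then $\mathbb P(h_i(T)<r_iT/2)$ and $\mathbb P(\mathcal E_T^c)$ are tiny, and $\mathbb E[e^{\Psi_T}\mathbb 1_{\mathcal E_T}]\le2e^B/\theta$.*

*Proof.* Iterating the drift inequality gives

$$
\mathbb E\exp\Big(\Psi_T-H\sum_{t=t_0}^{T-1}J_t\Big)\le e^{Ht_0-\theta(T-t_0)}+e^B/\theta\le2e^B/\theta. \tag{12}
$$

This proves the last claim. By Lemma 6(i), the sum in (12) is at most $2NT^{1-\omega}$ outside an event of tiny probability. If $h_i(T)<r_iT/2$, then $\Psi_T\ge\theta r_iT/2$. Markov's inequality applied to (12) shows that this has tiny probability.

In particular, round $T$ is forced with tiny probability. This holds for all large $T$, so a union bound over $[t_0,T]$ and Lemma 6(i) bound $\mathbb P(\mathcal E_T^c)$. ∎

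We now check the hypotheses for the process of Appendix A. Write $z=Z(t)/\bar b_t$ and $q=q(z)$.

For fixed $Z$, the derivative of $s\mapsto s\phi(F(Z/s))$ is

$$
\big[\phi(F)-F\phi'(F)\big]+\phi'(F)\big[F-(Z/s)\cdot\nabla F\big]\le1+F(0)\le2,
$$

by convexity of $F$. The increments $\bar b_{t+1}-\bar b_t$ are nonnegative and negligible. Concavity of $\phi$ and smoothness of $F$ therefore give

$$
\Psi_{t+1}\le\Psi_t-q\cdot x(t)+\frac N{\varepsilon^3\bar b_t}+2(\bar b_{t+1}-\bar b_t). \tag{13}
$$

The last two terms are negligible.

Take $H=5N/\varepsilon$ and $B=\varepsilon^9\bar b_T+1$. Since $|q|\le|\nabla F|\le2N/\varepsilon$, we have $\Psi_{t_0}\le Ht_0$ and

$$
-q\cdot x(t)-HJ_t\le-q\cdot x^\circ(t).
$$

In an inaccurate round, the left side is at most $-1$, and the drift inequality follows from (13). In an accurate round, Lemma 6(iii) shows that $j=1$, or $a=1$, or $F(z)<a+\varepsilon^2$. Lemma 5 then leaves two cases:

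- $F(z)\le\varepsilon^9$ and $|q|\le\varepsilon^3$. Then $\Psi_{t+1}\le B$.
- $M_j(q)\le1-c\varepsilon^5$. Then Lemma 6(iii) gives $\mathbb E[e^{-q\cdot x^\circ(t)}\mid\mathcal F_t]\le1-c\varepsilon^5/2$.

Thus the drift inequality holds with $\theta=c'\varepsilon^5$ for some $c'>0$. The lower bound on $\Psi_T$ follows from the deterministic implication (8). Since $2e^B/\theta\le e^{\varepsilon^8b(T)}$ for large $T$, Lemma 3 proves (7).

### E. Bounding $M_j$

Let $\mathcal T=\{q:q_i\ge0\text{ for }i\notin I\}$. For $q\in\mathcal T$ and small $\tau>0$, we have $\lambda+\tau q\ge0$ and $D(\lambda+\tau q)=D(\lambda)+\tau G_0(q)$. Uniqueness of the price and compactness give a constant $\sigma\in(0,1]$ with

$$
G_1(q)\ge G_0(q)\ge\sigma|q|\qquad(q\in\mathcal T). \tag{14}
$$

Under reward fairness, there is also a constant $\nu>0$ with

$$
\mathbb E(v\cdot x(S))^2\ge\nu|v|^2\qquad\text{for all }S\text{ and }v\ge0. \tag{15}
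$$

Indeed, for $v\ne0$, the variable $v\cdot x(S)$ either has positive variance or equals $-v\cdot r<0$.

**Lemma 4.** *The following hold for $j\in\{0,1\}$.*

*(i) $M_j(\tau q)\le1-\tau+\tau M_j(q)$ for $\tau\in[0,1]$. Hence, for $v\ge0$, $M_j(v)\le1$ if and only if $\rho_j(v)\le1$.*

*(ii) If $q\in\mathcal T$ and $|q|\le\sigma/2$, then $M_j(q)\le1-\sigma|q|/2$. Hence $\rho_j(v)\le2|v|/\sigma$.*

*(iii) If $v\ge0$, $0<\zeta\le1$ and $\rho_j(v)+\zeta|v|\le1$, then $M_j(v)\le1-c\zeta\min\{|v|,1\}$. The constant $c$ depends only on $\sigma$ and $\nu$.*

*(iv) $\inf_{y'\in\mathcal Y}\lambda\cdot y'=K$.*

*Proof.* For (i), apply convexity to the super arms that attain $M_j(q)$, and use continuity of $M_j$. For (ii), use (14) and the bound $e^{-s}\le1-s+s^2$ for $|s|\le1$.

For (iii), part (ii) lets us assume $|v|>\sigma/2$. Put $\tau=1+\zeta\sigma/2$. Then $\rho_j(\tau v)\le(1+\zeta|v|)(1-\zeta|v|)\le1$, so $M_j(\tau v)\le1$.

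Under selection fairness, the same super arms attain $M_j(sv)$ for all $s>0$, so this function of $s$ is convex. By (ii), it is at most $1-\sigma^2/4$ at $s=\sigma/(2|v|)<1$. Interpolating between that point and $\tau$ gives $M_j(v)\le1-\zeta\sigma^3/16$.

Under reward fairness, let $S(A)$ attain $M_j(\tau v)$ and put $\Xi=v\cdot x(S(A))$. Define

$$
\chi(s)=\frac{e^{-\tau s}}\tau+1-\frac1\tau-e^{-s}=\int_0^s(e^{-w}-e^{-\tau w})\,dw\ge0.
$$

By (15) and $|\Xi|\le|v|$, we have $|\Xi|\ge\sigma\sqrt{\nu/8}$ with probability at least $\nu/2$. On that event the integral is at least $c(\tau-1)$. Therefore $M_j(v)\le\mathbb Ee^{-\Xi}\le1-\mathbb E\chi(\Xi)\le1-c\zeta$.

For (iv), suppose $v\ne0$ and $s>\rho_j(v)$. By (iii), $M_j(v/s)<1$, and this inequality persists near $v$. Hence $\rho_j$ is bounded and upper semicontinuous on the simplex. By Carathéodory's theorem, taking a concave envelope on the simplex preserves these properties. So $f^\sharp$ is concave and upper semicontinuous, and it equals the infimum of the affine majorants of $f$ on the simplex. By homogeneity, these majorants are exactly the vectors in $\mathcal Y$. ∎

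By (ii), $(2/\sigma)\mathbf 1\in\mathcal Y\subseteq\mathbb R_+^N$. It follows from (3) that

$$
\|y\|\le C\varepsilon^{-1/2}. \tag{16}
$$

The next lemma explains the form of $\Gamma$.

**Lemma 5.** *Let $\varepsilon$ be small. Suppose that $j=1$, or $a=1$, or $F(z)<a+\varepsilon^2$. Then either $F(z)\le\varepsilon^9$ and $|q(z)|\le\varepsilon^3$, or $M_j(q(z))\le1-c\varepsilon^5$.*

*Proof.* Write $v,u,q,W,F$ for the values at $z$, and note that $v-u\in\mathcal T$.

*Case 1: $|v-u|<\varepsilon^3$.* Then $|v|\le(N+1)\varepsilon^3$, so $v\cdot y<\varepsilon^2$ by (16). Near $v$, the function $\Gamma$ therefore equals its first term, and $v=(y-z)^+/\varepsilon^3$. Also $u_i=\min\{\varepsilon^3,(z_i-y_i)^+/\varepsilon^3\}$ for $i\in I$. The supports of $v$ and $u$ are disjoint, so $|v|+|u|<\varepsilon^3$. No coordinate of $u$ is at its upper bound. Hence $F=\frac12\varepsilon^3(\|v\|^2+\|u\|^2)\le\varepsilon^9$.

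*Case 2: $|v-u|\ge\varepsilon^3$ and $F\ge1$.* Here $q=\varepsilon^2(v-u)$, so $\varepsilon^5\le|q|\le2N\varepsilon$. Apply Lemma 4(ii).

*Case 3: $|v-u|\ge\varepsilon^3$ and $F<1$.* We first show that

$$
\rho_j(v)+\varepsilon^2|v|\le1. \tag{17}
$$

The function $\tau\mapsto\Gamma(\tau v)$ is the minimum of three affine functions, with intercepts $0$, $a+\varepsilon^2$ and $1$. Let $\iota$ be the intercept of the one that is active just to the left of $\tau=1$. Optimality of $v$ along this ray gives

$$
\Gamma(v)-\iota-v\cdot z-\varepsilon^3\|v\|^2\ge0.
$$

Hence $\iota\le W\le F<1$, and the active term is the first or the second.

Suppose $j=1$. If the first term is active, then $1\ge v\cdot y\ge f(v)+2\varepsilon|v|\ge\rho_1(v)+2\varepsilon|v|$. If the second is active, then $a<1$ and that term is at most $1$, so $\rho_1^\sharp(v)+\varepsilon|v|\le1$. Either way, (17) holds.

Suppose $j=0$. The hypothesis gives $\iota<a+\varepsilon^2$, so the first term is active. Comparing it with the second, and using $v\cdot y\ge f(v)+2\varepsilon|v|$, gives

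$$
a\rho_0(v)+\varepsilon|v|\le a+\varepsilon^2.
$$

By Lemma 4(ii), for small $\varepsilon$,

$$
(a+\varepsilon^2)(\rho_0(v)+\varepsilon^2|v|)\le a\rho_0(v)+C\varepsilon^2|v|\le a+\varepsilon^2.
$$

This proves (17).

If $|v|\le\sigma/4$, Lemma 4(ii) gives $M_j(v-u)\le1-c\varepsilon^3$. Otherwise, (17) and Lemma 4(iii) give

$$
M_j(v-u)\le e^{|u|}M_j(v)\le e^{N\varepsilon^3}(1-c\varepsilon^2)\le1-c\varepsilon^3.
$$

Since $\varepsilon^2\le\phi'(F)\le1$, Lemma 4(i) completes the proof. ∎

### F. Bounding the Estimation Errors

**Lemma 6.** *(i) At most $N(T^{1-\omega}+1)$ rounds before $T$ are forced. Round $T$ is inaccurate with tiny probability.*

*Now let $t\in[t_0,T]$ be accurate.*

*(ii) If the price is not unique, $S^\circ(t)$ is chosen by Step 5, with $\hat k=\lceil1/\sigma_1\rceil$.*

*(iii) If the price is unique, $S^\circ(t)$ is chosen by Step 4, with $\hat I=I$ and $\hat{\mathcal S}_0=\mathcal S_0$. The quantities $|\hat q-q|$ and $|\hat F-F|/(1+F)$ are negligible uniformly in $z$. Moreover, for $q=q(Z(t)/\bar b_t)$ and a negligible $\eta$,*

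$$
\mathbb E\big[e^{-q\cdot x^\circ(t)}\mid\mathcal F_t\big]\le(1+\eta)M_j(q)+\eta.
$$

*Proof of (i).* Each forced round increases some count that is below $T^{1-\omega}$. This gives the first claim.

By feasibility, arm $i$ is playable with probability at least $r_i$. Outside an event of exponentially small probability, it is playable in at least $r_iT/4$ rounds of $[T/2,T)$. If $h_i(T)<(T/2)^{1-\omega}$, all those rounds are forced, contradicting the first claim.

The empirical distribution function of $n$ i.i.d. samples has uniform error above $s$ with probability at most $2e^{-2ns^2}$ [20]. Take a union bound over $(T/2)^{1-\omega}\le n\le T$, and use Hoeffding's inequality for availability. Round $T$ is then inaccurate with probability at most $CT\exp(-cT^{1-5\omega})$. This is tiny because $1-5\omega>\beta$.

*A common estimate for (ii) and (iii).* Write $\delta=t^{-2\omega}$. For $\lambda'\ge0$, we have $D(\lambda')\ge\sigma_1|\lambda'|$ and $|\hat D(\lambda')-D(\lambda')|\le C\delta(1+|\lambda'|)$. Hence $\hat\lambda$ exists, is bounded, and satisfies $D(\hat\lambda)\le R^*+C\delta$.

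The distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities [21]. Since $D$ is a maximum of finitely many affine functions, $\hat\lambda$ is within $C\delta$ of a price.

*Proof of (ii).* Choose a price $\lambda'$ at distance at least a constant from $\hat\lambda$. By the definition of $\hat{\mathcal S}_0$,

$$
\hat G_0(\lambda'-\hat\lambda)\le\hat D(\lambda')-\hat D(\hat\lambda)+t^{-\omega}\le Ct^{-\omega}.
$$

Add $\hat\lambda_i\le t^{-\omega}$ to each coordinate $i\notin\hat I$ of $\lambda'-\hat\lambda$, and normalize. The resulting vector is allowed in Step 3. Thus $\hat\sigma\le Ct^{-\omega}<\varepsilon_t$. Also $\sigma_1<\hat\sigma_1+t^{-\omega}\le\sigma_1+2t^{-\omega}$, which gives $\hat k=\lceil1/\sigma_1\rceil$ for large $T$.

*Proof of (iii).* The threshold $t^{-\omega}$ tends to zero and is much larger than $\delta$. It therefore identifies $I$ and $\mathcal S_0$. By (14), $\hat\sigma\ge\sigma/2>\varepsilon_t$. Under reward fairness, (15) holds in the empirical instance with $\nu/2$. So Lemma 4(i)–(iii) applies to both instances with common constants.

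Replacing the marginal distributions one at a time gives

$$
\big|\hat{\mathbb E}e^{-q\cdot x(S)}-\mathbb Ee^{-q\cdot x(S)}\big|+|\hat M_j(q)-M_j(q)|\le C\delta(1+|q|)e^{|q|}. \tag{18}
$$

This is $O(T^{-\omega})$ for $|q|\le\sqrt{\log T}$. We now follow the error through (3)–(5).

*The indices.* Let $\zeta=(\log T)^{-1/2}$. Scale a nonzero $v\ge0$ so that $\rho_j(v)+\zeta|v|=1$. Then $\sigma/3\le|v|\le1/\zeta$, and Lemma 4(iii) gives $M_j(v)\le1-c\zeta$. By (18), $\hat M_j(v)\le1$, so $\hat\rho_j(v)\le\rho_j(v)+\zeta|v|$. Exchanging the two instances gives $|\hat\rho_j(v)-\rho_j(v)|\le\zeta|v|$. Since $|v|$ is additive on the orthant, the same bound holds for $\rho_1^\sharp$ and for $f$.

*The reserve.* It follows that $\mathcal Y+\zeta\mathbf 1\subseteq\hat{\mathcal Y}$ and $\hat{\mathcal Y}+\zeta\mathbf 1\subseteq\mathcal Y$. Both minimizers in (3) have norm $O(\varepsilon^{-1/2})$, and the two objectives differ negligibly on that scale. The empirical minimizer, shifted by $\zeta\mathbf 1$, is therefore feasible and negligibly suboptimal for the true problem. That problem is $2\varepsilon$-strongly convex, so $\|\hat y-y\|$ is negligible.

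*The potential.* In the definition of $W$, substitute $v=w/\varepsilon$ and multiply by $\varepsilon$. The objective on $w\in[0,1]^N$ becomes

$$
\min\big\{w\cdot y,\ \varepsilon(a+\varepsilon^2)+(1-a)(\rho_1^\sharp(w)+\varepsilon|w|),\ \varepsilon\big\}-w\cdot z-\tfrac12\varepsilon^2\|w\|^2.
$$

Its empirical version, which uses $\varepsilon_t$, has the same term $w\cdot z$. The two objectives thus differ negligibly, uniformly in $w$ and $z$. By strong concavity, so do their maxima and maximizers.

For $U$, substitute $u=\varepsilon^3w$ and divide by $\varepsilon^3$. The objective becomes $w\cdot(z-y)-\frac12\varepsilon^6\|w\|^2$, and the same argument applies. Hence $|\hat v-v|$, $|\hat u-u|$ and $|\hat F-F|/(1+F)$ are negligible. The function $\phi'$ is $1/\varepsilon$-Lipschitz, is constant beyond $1$, and changes negligibly when $\varepsilon$ is replaced by $\varepsilon_t$. So $|\hat q-q|$ is negligible.

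*The action.* Replacing $q$ by $\hat q$ changes $e^{-q\cdot x}$ by a factor of at most $e^{|\hat q-q|}$. Step 4 and (18) therefore give

$$
\mathbb E\big[e^{-q\cdot x^\circ(t)}\mid\mathcal F_t\big]\le e^{2|\hat q-q|}M_j(q)+O(T^{-\omega}).\qquad∎
$$

### G. Theorems 1 and 2 With Several Prices

Let $k=\lceil1/\sigma_1\rceil$ and $Q(t)=(18Nkn_t\mathbf 1-Z(t))^+$. Put $g_t=18Nk(n_{t+1}-n_t)$, which tends to zero. Then

$$
\|Q(t+1)\|\le\|Q(t)+g_t\mathbf 1-x(t)\|. \tag{19}
$$

Let $d_t=|\hat\mu-\mu|$, with $d_t=N$ if some arm is unsampled. Write $Q=Q(t)$. In an accurate round, $d_t=o(1)$, and Lemma 6(ii) gives, for every $S\in\mathcal S(A(t))$,

$$
Q\cdot\bar x(S^\circ(t))+\frac{n_tR(S^\circ(t))}{R_{\max}}\ge Q\cdot\bar x(S)+\frac{n_tR(S)}{R_{\max}}-Cd_t(|Q|+n_t). \tag{20}
$$

*Fairness.* Set $\Psi_t=\|Q(t)\|/(6kN)$, which has bounded increments. Suppose that round $t$ is accurate and $\|Q\|\ge2kn_t$. Put $s=Q\cdot x^\circ(t)/\|Q\|$, so that $|s|\le\sqrt N$. Since $G_1(Q)\ge|Q|/k$, (20) gives $\mathbb E[s\mid\mathcal F_t]\ge1/(3k)$. Hence

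$$
\mathbb E\big[e^{-s/(6kN)}\mid\mathcal F_t\big]\le1-\frac1{18k^2N}+\frac1{36k^2N}=1-\frac1{36k^2N}.
$$

If the round is not forced, (19) gives $\Psi_{t+1}\le\Psi_t-s/(6kN)+o(1)$. If instead $\|Q\|<2kn_t$, then $\Psi_{t+1}\le n_T/3+1$.

Lemma 3 therefore applies with $\theta=1/(40k^2N)$, $B=n_T/3+1$ and a large constant $H$. It gives

$$
\mathbb E\big[e^{\Psi_T}\mathbb 1_{\mathcal E_T}\big]\le Ce^{n_T/3}. \tag{21}
$$

If $Z_i(T)<0$, then $\Psi_T\ge3n_T+Z_i(T)^-/(6kN)$. Thus $V(T)$ is at most $Ce^{-8n_T/3}$ plus a tiny term. This is below $e^{-2b(T)}$ for large $T$, which proves Theorem 1.

*Regret.* By (21), $\mathbb E|Q(t)|^2=O(n_t^2)$. By Lemma 3, every $h_i(t)$ is at least $r_it/2$ outside an event of tiny probability. Doob's $L^2$ inequality for the reverse martingale of sample means then gives $\mathbb Ed_t^2=O(1/t)$.

Average (20) over an optimal $A$-only policy, whose mean increment is nonnegative. Exceptional rounds contribute a tiny error. By the Cauchy–Schwarz inequality,

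$$
R^*-\mathbb ER(S(t))\le\frac{R_{\max}}{n_t}\,\mathbb E[Q(t)\cdot x(t)]+\frac C{\sqrt t}.
$$

Squaring (19) gives, for large $t$,

$$
Q(t)\cdot x(t)\le\tfrac12\big(\|Q(t)\|^2-\|Q(t+1)\|^2\big)+g_t|Q(t)|+2N.
$$

Divide by $n_t$, take expectations, and sum from a fixed large round up to $T$. Since $1/n_t$ decreases, the differences of squares contribute at most a constant. The remaining terms contribute $O(\sum_{t<T}g_t)+O(\sum_{t<T}1/n_t)=O(n_T)$. Hence $\mathrm{Reg}(T)=O(\sqrt T+b(T))$, which proves Theorem 2. ∎
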